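# ON THE LOWER BOUND FOR UNIVERSAL ORDERING: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weinberger, Ziv, and Lempel showed that, for an ergodic unifilar finite-state source with $d>2$ free parameters, any fixed ordering of the strings of length $n$ has an expected rank ratio of at least a positive power of $n$ against the ordering by probability, for all parameters outside a set of vanishing volume. We derive this theorem, with any power below $d/2-1$, from the inequalities of Jensen and Cauchy–Schwarz and an elementary estimate of the overlap between two sources. No coding theorem, estimator, limit theorem, or packing argument is used. One further lemma gives any power below $(d-1)/2$, and so covers the case $d=2$, which they left open.

## SUMMARY

Let $A$ be an alphabet of $\alpha\ge2$ letters, $S$ a set of $k$ states, and $f:S\times A\to S$ a next-state function. In state $z$, a unifilar finite-state-machine (FSM) source emits the letter $a$ with probability $p_\theta(a|z)$ and moves to $f(z,a)$. Write $f(z,w)$ for the state reached from $z$ after a word $w=w_1\cdots w_m$. The probability of that word is

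$$P_\theta(w|z)=\prod_{i=1}^m p_\theta\big(w_i\,\big|\,f(z,w_1\cdots w_{i-1})\big).$$

We fix an initial state $z_0$ and put $P_\theta(x)=P_\theta(x|z_0)$. The source is assumed ergodic. All we use of this assumption is that every state can be reached from every other.

The vector $\theta$ lists $\alpha-1$ letter probabilities for each state, so it has $d=(\alpha-1)k$ entries. Let $\Theta\subset\mathbb R^d$ be the set on which all $\alpha k$ letter probabilities are positive, and $\Theta_\delta$ the subset on which they are all at least $\delta>0$. The set $\Theta$ is bounded, its boundary has volume zero, and $\operatorname{vol}(\Theta\setminus\Theta_\delta)\to0$ as $\delta\to0$.

An *ordering* is a bijection $M:A^n\to\{1,\dots,\alpha^n\}$. Let $M_\theta$ be the ordering by decreasing $P_\theta$, with ties broken lexicographically. Suppose that for each $n$ an ordering $M$ is chosen independently of $\theta$. Its loss is measured by

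$$R_n(\theta)=E_\theta\!\left[\frac{M(x)}{M_\theta(x)}\right]\qquad\text{or}\qquad L_n(\theta)=E_\theta\!\left[\ln\frac{M(x)}{M_\theta(x)}\right],$$

where $x\in A^n$ has law $P_\theta$. By Jensen's inequality, $\ln R_n\ge L_n$.

Weinberger, Ziv, and Lempel [1, Theorem 1] showed that if $d>2$, then $\frac1n\ln R_n(\theta)$ is at least of order $\frac{\ln n}{n}$, for all $\theta$ in a cube of parameters except a set of vanishing volume. We prove their theorem in the following form, which has an explicit constant, covers all of $\Theta$, and applies to the smaller loss $L_n$ as well.

**Theorem 1:** *Consider an ergodic unifilar FSM source with $d>2$, and let $0<\gamma<d/2-1$. For any choice of orderings independent of $\theta$,*

$$\frac1n\ln R_n(\theta)\ \ge\ \frac1nL_n(\theta)\ \ge\ \gamma\,\frac{\ln n}{n}$$

*for all $\theta\in\Theta$ outside a set whose volume tends to zero as $n\to\infty$.*

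We need two familiar facts about ranks (see, for example, [2]):

$$P_\theta(x)M_\theta(x)\le1,\qquad\qquad \sum_{x\in A^n}\frac1{M(x)}\le1+n\ln\alpha. \tag{1}$$

The first holds because at least $M_\theta(x)$ strings have probability $P_\theta(x)$ or more. The second is the usual bound on a harmonic sum.

The summary [1] prints no proof, but relates Theorem 1 to lower bounds for universal coding. The shortest earlier derivation known to us uses (1) to reduce it to Rissanen's $\frac d2\ln n$ bound on redundancy [3], and the difficulty lies in that bound. Its usual proof (see [4]) constructs an estimator of $\theta$, proves it accurate to order $n^{-1/2}$, bounds the coding probability of the resulting typical sets, and then packs and covers the exceptional parameters by small balls. The alternative in [5] requires an estimate of the capacity of the source class.

The proof below has none of these steps. A small loss at $\theta$ forces the unit vector $\sqrt{P_\theta}$ to have a large inner product with the fixed vector $1/\sqrt M$. The vectors $\sqrt{P_\theta}$ are nearly orthogonal, so few of them can do this. The inequality expressing that principle is classical: it is the Halász–Montgomery form of Bessel's inequality [6]. The idea of bounding redundancy by integrating a Hellinger overlap over the parameters appears, for independent observations, in Haussler and Opper [7].

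Throughout, $\|\cdot\|$ is the maximum norm on $\mathbb R^d$.

**Lemma 1:** *For $\theta,\eta\in\Theta_\delta$ and $n\ge k$,*

$$\sum_{x\in A^n}\sqrt{P_\theta(x)P_\eta(x)}\ \le\ e^{-cn\|\theta-\eta\|^2},\qquad c=\frac{\delta^{k-1}}{16k}.$$

*Proof:* Put $g(w|z)=\sqrt{P_\theta(w|z)P_\eta(w|z)}$ and $\rho_m(z)=\sum_{w\in A^m}g(w|z)$. Then $\rho_m(z)\le1$, and

$$\rho_{j+m}(z)=\sum_{w\in A^j}g(w|z)\,\rho_m(f(z,w)). \tag{2}$$

In particular, $\rho_m(z)$ is nonincreasing in $m$. At some state $s$, one of the letter probabilities of the two sources differs by $\Delta=\|\theta-\eta\|$. Since $|\sqrt p-\sqrt q|\ge|p-q|/2$ on $[0,1]$,

$$\rho_1(s)=1-\frac12\sum_{a\in A}\Big(\sqrt{p_\theta(a|s)}-\sqrt{p_\eta(a|s)}\Big)^2\le1-\frac{\Delta^2}8 .$$

From any state $z$, some word $u$ of length $j\le k-1$ leads to $s$, and $g(u|z)\ge\delta^{k-1}$. Singling out the term $w=u$ in (2) gives

$$\rho_k(z)\le\rho_{j+1}(z)\le1-\delta^{k-1}\Delta^2/8 .$$

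By (2) again, each block of $k$ letters reduces $\max_z\rho_m(z)$ by at least this factor. There are $\lfloor n/k\rfloor\ge n/(2k)$ blocks, and the lemma follows. ∎

*Proof of Theorem 1:* Define $\phi(\theta)=\sum_x\sqrt{P_\theta(x)/M(x)}$. By (1) and Jensen's inequality,

$$\phi(\theta)=E_\theta\frac1{\sqrt{P_\theta(x)M(x)}}\ \ge\ E_\theta\sqrt{\frac{M_\theta(x)}{M(x)}}\ \ge\ e^{-L_n(\theta)/2}. \tag{3}$$

For $\lambda>0$ and $n\ge k$, let $B=\{\theta\in\Theta_\delta:\phi(\theta)^2\ge\lambda\}$. By Cauchy–Schwarz, followed by (1) and Lemma 1,

$$
\begin{aligned}
\lambda\operatorname{vol}(B)^2
&\le\Big(\int_B\phi\Big)^2=\Big(\sum_x\frac1{\sqrt{M(x)}}\int_B\sqrt{P_\theta(x)}\,d\theta\Big)^2\\
&\le\Big(\sum_x\frac1{M(x)}\Big)\int_B\!\int_B\sum_x\sqrt{P_\theta(x)P_\eta(x)}\,d\eta\,d\theta\\
&\le(1+n\ln\alpha)\,\operatorname{vol}(B)\int_{\mathbb R^d}e^{-cn\|v\|^2}dv .
\end{aligned}
$$

By scaling, the last integral is a constant times $n^{-d/2}$. Hence, with $C$ depending only on $\alpha$, $k$, and $\delta$,

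$$\operatorname{vol}\{\theta\in\Theta_\delta:\phi(\theta)^2\ge\lambda\}\ \le\ C\,n^{1-d/2}/\lambda. \tag{4}$$

If $L_n(\theta)<\gamma\ln n$, then $\phi(\theta)^2\ge n^{-\gamma}$ by (3). The exceptional set therefore has volume at most

$$C\,n^{\gamma+1-d/2}+\operatorname{vol}(\Theta\setminus\Theta_\delta).$$

Let $n\to\infty$, and then $\delta\to0$. ∎

This completes the proof of the lower bound of [1]. Nothing below is needed for it.

As observed in [1], the bound fails for $d=1$, where a universal ordering can keep the rank ratio at most $2$ for all biased coins. The case $d=2$ (that is, $k=\alpha=2$, or $k=1$ and $\alpha=3$) is not decided there. Inequality (4) holds for every $d$, so we can reach this case by sharpening the first inequality in (1).

**Theorem 1′:** *Consider an ergodic unifilar FSM source with $d\ge2$, and let $\omega_n\to\infty$ arbitrarily slowly. For any choice of orderings independent of $\theta$,*

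$$\ln R_n(\theta)\ \ge\ L_n(\theta)\ \ge\ \frac{d-1}2\ln n-\omega_n$$

*for all $\theta\in\Theta$ outside a set whose volume tends to zero as $n\to\infty$.*

The coefficient $(d-1)/2$ is known as the cost of universality in compression without the prefix condition. Kosut and Sankar [8] obtained it for memoryless sources, and Iri and Kosut [9] for exponential families, including Markov ones. Their converses concern a quantile of the code length at a worst-case parameter. Beirami and Fekri [10] treat minimax average redundancy. Theorem 1′ concerns the rank ratio at most parameters.

The gain of $n^{-1/2}$ in the next lemma is also familiar from that subject [11]. We prove it by Esseen's method of characteristic functions [12].

**Lemma 2:** *For almost every $\theta\in\Theta$,*

$$K(\theta):=\sup_{n\ge1}\ \max_{x\in A^n}\ \sqrt n\,P_\theta(x)M_\theta(x)<\infty .$$

*Proof:* Call two of the letters $0$ and $1$. For each state $z$, two of the $k+1$ words $0^j1^{k-j}$, $0\le j\le k$, lead from $z$ to the same state. Call them $u_z$ and $v_z$. The difference $P_\theta(u_z|z)-P_\theta(v_z|z)$ is a polynomial in $\theta$. It is nonzero at any memoryless source in $\Theta$ with $p(0)\ne p(1)$, so it vanishes only on a null set. Fix $\theta$ outside these $k$ null sets. Constants in the rest of this proof may depend on $\theta$.

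With $p=P_\theta(u_z|z)$, $q=P_\theta(v_z|z)$, and $t$ real,

$$|p^{1+it}+q^{1+it}|^2=(p+q)^2-4pq\sin^2\Big(\frac t2\ln\frac pq\Big).$$

Since $p\neq q$, there are $b,\tau>0$ such that $|p^{1+it}+q^{1+it}|\le p+q-bt^2$ for all $z$ and all $|t|\le\tau$.

The sums $F_m(z,t)=\sum_{w\in A^m}P_\theta(w|z)^{1+it}$ have modulus at most $1$ and obey the recursion (2), with $P_\theta(w|z)^{1+it}$ in place of $g(w|z)$. Take $j=k$, and combine the terms $u_z$ and $v_z$, which end in the same state. For $|t|\le\tau$ this gives

$$\max_z|F_{k+m}(z,t)|\le(1-bt^2)\max_z|F_m(z,t)|,$$

and so $|F_n(z_0,t)|\le e^{-bnt^2/(2k)}$ for $n\ge k$.

Next, consider

$$G(r)=\int_{-\tau}^{\tau}(\tau-|t|)^2e^{itr}\,dt=\frac{4(\tau r-\sin\tau r)}{r^3},\qquad G(0)=\frac{2\tau^3}3 .$$

This function is continuous and positive on $\mathbb R$, and $r^2G(r)\to4\tau$ as $r\to\infty$. Hence there is a constant $C'$ with $e^{-r}\le C'G(r)$ for all $r\ge0$.

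Given $x\in A^n$ with $n\ge k$, put $r_y=\ln\big(P_\theta(y)/P_\theta(x)\big)$. Then

$$
\begin{aligned}
P_\theta(x)M_\theta(x)&\le\sum_{y:\,r_y\ge0}P_\theta(y)e^{-r_y}\le C'\sum_{y\in A^n}P_\theta(y)G(r_y)\\
&=C'\int_{-\tau}^{\tau}(\tau-|t|)^2P_\theta(x)^{-it}F_n(z_0,t)\,dt
\le C'\tau^2\int_{\mathbb R}e^{-bnt^2/(2k)}dt .
\end{aligned}
$$

The last expression is a constant times $n^{-1/2}$. The lengths $n<k$ are covered by (1). ∎

*Proof of Theorem 1′:* Using Lemma 2 instead of (1) in (3) gives, for almost every $\theta$,

$$\phi(\theta)^2\ge\frac{\sqrt n}{K(\theta)}\,e^{-L_n(\theta)} .$$

If $L_n(\theta)<\frac{d-1}2\ln n-\omega_n$ and $K(\theta)\le e^{\omega_n/2}$, then $\phi(\theta)^2\ge n^{1-d/2}e^{\omega_n/2}$. By (4), the exceptional set has volume at most

$$Ce^{-\omega_n/2}+\operatorname{vol}\{\theta\in\Theta:K(\theta)>e^{\omega_n/2}\}+\operatorname{vol}(\Theta\setminus\Theta_\delta).$$

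The middle term tends to zero because $K$ is measurable and almost everywhere finite on the bounded set $\Theta$. Let $n\to\infty$, and then $\delta\to0$. ∎

Finally, we recall why $\frac{\ln n}n$ is the correct order. The statement and the orderings are those of [1, Theorem 2], and the argument is the standard count of types. We claim no novelty for this part, and its constant does not match that of Theorem 1′.

Let $\hat P(x)$ be the maximum of $P_\eta(x)$ over the closure of $\Theta$. Equivalently, $\hat P(x)=\alpha^{-n\hat H(x|S)}$, where $\hat H(x|S)$ is the conditional empirical entropy of $x$ in base $\alpha$.

**Theorem 2:** *Suppose that $S$, $f$, and $z_0$ are known, and let $M$ order $A^n$ by decreasing $\hat P$. Then, for every $\theta$,*

$$R_n(\theta)\le(n+1)^{\alpha k}(1+n\ln\alpha),\qquad\text{so that}\qquad\frac1n\ln R_n(\theta)\le O\Big(\frac{\ln n}n\Big).$$

*Proof:* Group the strings by their $\alpha k$ counts of state–letter pairs. There are at most $(n+1)^{\alpha k}$ groups, and on each of them $\hat P$ coincides with a single distribution $P_\eta$. Therefore

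$$P_\theta(x)M(x)\le\hat P(x)M(x)\le\sum_y\hat P(y)\le(n+1)^{\alpha k}.$$

Divide by $M_\theta(x)$, sum over $x$, and apply the harmonic bound in (1) to $M_\theta$. ∎

If the machine is unknown, one orders the strings, as in [1], by decreasing values of

$$W(x)=\max_{r\ge1}\ \max_{f'}\ \frac{\hat P_{f'}(x)}{r^2\,\big(r(n+1)\big)^{\alpha r}} .$$

Here $f'$ ranges over the $r^{\alpha r}$ next-state functions on $\{1,\dots,r\}$, started in state $1$, and $\hat P_{f'}$ is the corresponding maximum likelihood. The same count gives $\sum_xW(x)\le\pi^2/6$, and the same proof gives

$$R_n(\theta)\le\frac{\pi^2}6\,k^2\big(k(n+1)\big)^{\alpha k}(1+n\ln\alpha)$$

for every unifilar source with $k$ states.

## References

[1] M. J. Weinberger, J. Ziv, and A. Lempel, "On the optimal asymptotic performance of universal ordering and discrimination of individual sequences," summary, Technion. A journal version, not consulted here, is in *IEEE Trans. Inform. Theory*, vol. 38, 1992.

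[2] R. Sundaresan, "Guessing based on length functions," arXiv:cs/0702115, 2007.

[3] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. 30, pp. 629–636, 1984; and "Complexity of strings in the class of Markov sources," *ibid.*, vol. 32, pp. 526–532, 1986.

[4] I. Csiszár and P. C. Shields, "Information theory and statistics: A tutorial," *Found. Trends Commun. Inform. Theory*, vol. 1, no. 4, 2004.

[5] N. Merhav and M. Feder, "A strong version of the redundancy-capacity theorem of universal coding," *IEEE Trans. Inform. Theory*, vol. 41, pp. 714–722, 1995.

[6] H. L. Montgomery, *Topics in Multiplicative Number Theory*, Lecture Notes in Mathematics 227, Springer, 1971.

[7] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, pp. 2451–2492, 1997.

[8] O. Kosut and L. Sankar, "Asymptotics and non-asymptotics for universal fixed-to-variable source coding," arXiv:1412.4444, 2014.

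[9] N. Iri and O. Kosut, "Fine asymptotics for universal one-to-one compression of parametric sources," arXiv:1612.06448, 2016.

[10] A. Beirami and F. Fekri, "Fundamental limits of universal lossless one-to-one compression of parametric sources," *Proc. IEEE Information Theory Workshop*, 2014.

[11] I. Kontoyiannis and S. Verdú, "Optimal lossless data compression: Non-asymptotics and asymptotics," *IEEE Trans. Inform. Theory*, vol. 60, pp. 777–795, 2014.

[12] C.-G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 5, pp. 210–216, 1966.
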